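# When Does Annealing Work? Necessary and Sufficient Conditions, from Jarzynski Equality to Annealed Importance Sampling and Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealing estimates a normalizing constant by driving a Markov process along a curve of distributions. Its known guarantees rest on sufficient conditions, such as isoperimetry or a small Wasserstein action. We give conditions that are also necessary. For the Jarzynski estimator with Langevin dynamics of duration $T$, we prove the identity $\mathbb E\sqrt{\widehat Z/Z}=\mathrm e^{-\mathcal A_T/4T}$, where $\mathcal A_T$ is an explicit relaxation of the action. For annealed importance sampling along geometric curves, on any state space, we prove a Cheeger inequality. It shows that annealing is accurate at every temperature in fully polynomial time if and only if the curve moves no mass across a bottleneck. Equivalently, the time average of a single observable, the energy, must converge in polynomial time at equilibrium. Finally, on any class of models closed under taking independent copies, plain annealing with one trajectory is polynomially as powerful as sequential Monte Carlo, simulated tempering and parallel tempering.

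## 1 Introduction

We consider estimating the normalizing constant $Z$ of an unnormalized density. Jarzynski equality (JE, Jarzynski, 1997) and annealed importance sampling (AIS, Neal, 2001) do this by following a curve $(\pi_\theta)_{\theta\in[0,1]}$ from a tractable law to the target. They are used mainly on multimodal targets, where the underlying Markov chain does not mix.

Guo, Tao and Chen (2026) showed that mixing is unnecessary: JE reaches relative error $\varepsilon$ in time $O(\mathcal A/\varepsilon^2)$, where $\mathcal A$ is the Wasserstein action of the curve. They left open whether this is tight, whether their example with exponential action really defeats JE, and how the action should be interpreted. They also conjectured extensions to other dynamics and state spaces.

Behind these questions is a more basic one. A time-homogeneous chain has a large spectral gap exactly when it has no bottleneck (Lawler and Sokal, 1988; Sinclair and Jerrum, 1989). What is the corresponding theorem for annealing?

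**Contributions.**

**1.** In Sec. 3, we compute the error of JE exactly, at every finite time, as a relaxed action. This quantity also governs the number of trajectories needed. It increases to $\mathcal A$, so the action gives the exact asymptotic error on every curve.

**2.** In Sec. 4, we prove a Cheeger inequality for annealing: *mass teleportation is the only obstruction*. Its positive half holds for arbitrary invariant kernels, reversible or not.

**3.** We deduce that four properties are polynomially equivalent: AIS estimates the normalizing constants along the curve, annealing samples along the curve, the energy is self-averaging at equilibrium, and no mass is teleported.

**4.** In Sec. 5, we show that on classes closed under independent copies, such as spin systems on bounded-degree graphs, extra trajectories, resampling and replica exchange give at most a polynomial advantage.

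**Related Works.**

**I. Sufficient conditions.** The action bounds are due to Guo, Tao and Chen (2025, 2026). Huang et al. (2025) use weak Poincaré inequalities. The closest work is He et al. (2026), who bound the sampling error of finite reversible annealing by a *weak action* and view the action as an analogue of inverse conductance. For such chains, the sampling bound in Thm. 2(i) is essentially dual to theirs. To our knowledge, the converse, the AIS bound and the resulting equivalences are new.

**II. Asymptotic theory.** In the slow-driving limit, dissipation is given by an integrated autocorrelation (Sivak and Crooks, 2012). A recent central limit theorem for AIS has the same form (arXiv:2612.40430). Jiang, Leng and Lin (2026) observe that the energy can decorrelate exponentially faster than a chain mixes. Our results hold at finite time without any mixing assumption.

**III. Path-space entropy.** The splitting of entropy into kinetic energy and Fisher information comes from time reversal and Schrödinger bridges (Föllmer, 1985; Chen, Georgiou and Pavon, 2016). Thm. 1 applies it to the forward and backward annealing measures together. Chatterjee and Diaconis (2018) relate the sample size of importance sampling to a divergence.

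**IV. Lower bounds for tempering.** Woodard, Schmidler and Huber (2009) give sufficient conditions for torpid mixing. Sec. 5 combines a related bottleneck argument with the powering trick of approximate counting. The physical picture is temperature chaos (Bray and Moore, 1987).

**Notations and Definitions.** We write $\mu(\phi)=\int\phi\,\mathrm d\mu$, $\dot\pi_\theta=\partial_\theta\pi_\theta$ and $\operatorname{osc}\phi=\sup\phi-\inf\phi$. The Fisher divergence is $\mathrm{FI}(\rho\|\pi)=\int\|\nabla\log(\rho/\pi)\|^2\mathrm d\rho$, or $+\infty$ if $\rho\notin W^{1,1}_{\rm loc}$. The action of a curve $\rho$ is $\mathcal A(\rho)=\int_0^1|\dot\rho|_\theta^2\,\mathrm d\theta$, where $|\dot\rho|_\theta$ is the $\mathrm W_2$ metric derivative. It is $+\infty$ if $\rho$ is not absolutely continuous.

## 2 Preliminaries and Problem Setting

Let $\pi_\theta=\mathrm e^{-V_\theta}/Z_\theta$, with target $\pi=\pi_1$ and $Z=Z_1$. We assume that $Z_0$ is known and that $\pi_0$ can be sampled. Cost is measured in diffusion time in Sec. 3 and in applications of a Markov kernel afterwards.

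> **Aim:** Find properties of the curve and the local dynamics that hold if and only if annealing is accurate at a given cost.

Sec. 3 treats general curves on $\mathbb R^d$.

**Assumption 1.** $V_\theta(x)$ is $C^{1,2}$ in $(\theta,x)$, and $\nabla V_\theta$ is Lipschitz uniformly in $\theta$. Moreover, $|\partial_\theta V_\theta(x)|\le C(1+\|x\|^2)$, $Z_\theta$ is continuous, and $\pi_0,\pi_1$ have finite second moments.

None of these constants enters our bounds. Secs. 4 and 5 treat geometric curves on an arbitrary standard Borel space.

**Assumption 2.** $V_\theta=V_1+(1-\theta)U$, where the *energy* satisfies $U\ge0$ and $\pi(U)\le B$ for some $B\ge1$.

**Example 1.** [*Gaussian cooling.*] $U=\beta\|x\|^2$ gives the curve analyzed by Guo, Tao and Chen (2026), with linear annealing schedule. If $\pi$ is uniform on a convex body, it gives the curve used for volume computation.

**Example 2.** [*Spin systems.*] For $\pi\propto\mathrm e^{-H}$ on a finite set, $U=\max H-H$ gives $\pi_\theta\propto\mathrm e^{-\theta H}$.

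Put $h_\theta=\partial_\theta\log\pi_\theta=U-\pi_\theta(U)$ and $\sigma_\theta^2=\operatorname{Var}_{\pi_\theta}U$. Since $\partial_\theta\pi_\theta(U)=\sigma_\theta^2$, we have
$$\pi_\theta(U)\le B,\qquad \int_0^1\sigma_\theta^2\,\mathrm d\theta\le B,\qquad \pi_{\theta'}\le \mathrm e^{B(\theta-\theta')}\pi_\theta\quad(\theta'\le\theta).\tag{1}$$

Let $(K_\theta)$ be a measurable family of Markov kernels with $\pi_\theta K_\theta=\pi_\theta$. The *flow* out of a set $S$ is
$$\Phi_\theta(S)=\int_SK_\theta(x,S^c)\,\pi_\theta(\mathrm dx)=\Phi_\theta(S^c).$$
Our converse results need the kernels at nearby temperatures to be related.

**Assumption 3.** There is $\kappa\ge1$ such that $\Phi_{\theta'}(S)\le\kappa\,\Phi_\theta(S)$ for all $S$ whenever $0\le\theta-\theta'\le1/B$.

This is automatic for the standard samplers.

**Lemma 1.** Under Assump. 2, Assump. 3 holds with $\kappa=2\mathrm e$ for:

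- Metropolis–Hastings with a fixed proposal;
- Gibbs updates with a fixed observation channel, including Glauber dynamics, hit-and-run and the proximal sampler;
- Langevin diffusion run for a fixed time, under Assump. 1.

## 3 Analysis of the Jarzynski Equality

Let $\mathbb P^\to$ be the law of the annealed Langevin diffusion
$$\mathrm dX_t=\nabla\log\pi_{t/T}(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\quad t\in[0,T],\quad X_0\sim\pi_0.$$
The Jarzynski estimator is $\widehat Z=Z_0\mathrm e^{-W}$, where $W=\int_0^1\partial_\theta V_\theta(X_{\theta T})\,\mathrm d\theta$. Let $\mathbb P^\gets$ be the law of the same dynamics run backward in time from $\pi_1$. Crooks' identity (see Guo, Tao and Chen, 2026, proof of Thm. 1) states that
$$\widehat Z/Z=\mathrm d\mathbb P^\gets/\mathrm d\mathbb P^\to.\tag{2}$$

Define the **relaxed action** by
$$\mathcal A_T=\inf_\rho\Big\{\mathcal A(\rho)+T^2\!\int_0^1\!\mathrm{FI}(\rho_\theta\|\pi_\theta)\,\mathrm d\theta+2T\big[\mathrm{KL}(\rho_0\|\pi_0)+\mathrm{KL}(\rho_1\|\pi_1)\big]\Big\},\tag{3}$$
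where $\rho$ ranges over curves with finite second moments.

> **Theorem 1.** Under Assump. 1, for every $T>0$,
> $$\mathbb E\sqrt{\widehat Z/Z}=\mathrm e^{-\mathcal A_T/4T},\qquad\text{equivalently}\qquad \mathbb E\Big(\sqrt{\widehat Z/Z}-1\Big)^2=2\big(1-\mathrm e^{-\mathcal A_T/4T}\big).$$
> The infimum in (3) is attained. As $T\to\infty$, $\mathcal A_T$ increases to the action $\mathcal A\in[0,\infty]$ of $(\pi_\theta)$.

The proof is in App. A. Fisher divergence barely detects the relative weights of well-separated modes. Thus JE succeeds exactly when some *locally* equilibrated curve of small action joins the two endpoints. That curve may give the modes wrong weights along the way.

For example, take $\pi_\theta=\mathcal N(\theta L,1)$. Minimizing (3) over translates gives $L^2(1-(1-\mathrm e^{-T})/T)$, which agrees with the exact solution of Mazonka and Jarzynski (1999).

**Corollary 1.** Let $R_T=\mathcal A_T/2T$ and $\varepsilon,\delta\in(0,1)$. Let $\widehat Z_N$ be the mean of $N$ independent copies of $\widehat Z$.

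1. $\Pr(|\widehat Z/Z-1|>\varepsilon)\le6R_T/\varepsilon^2$. Conversely, if this probability is at most $\delta$, then $R_T\le\log\frac1{(1-\varepsilon)(1-\delta)^2}$.
2. If $N\ge32\,\mathrm e^{R_T}$, then $\widehat Z_N/Z\in[\mathrm e^{-R_T}/4,\,8]$ with probability at least $3/4$. Conversely, $\Pr(\widehat Z_N\ge Z/\Gamma)\ge1/2$ forces $N\Gamma\ge\mathrm e^{R_T}/4$.
3. $R_{T'}\le\max(T/T',T'/T)\,R_T$.

So polynomially many trajectories give a polynomial-factor estimate if and only if $R_T$ is at most logarithmic. By item 3, the error has no sharp threshold in $T$.

A direct argument also settles the example left open by Guo, Tao and Chen (2026, Prop. 1).

**Proposition 1.** Let $\pi=\frac12\mathcal N(0,1)+\frac12\mathcal N(m,1)$ and $\pi_\theta\propto\pi\,\mathrm e^{-m^2(1-\theta)^rx^2/2}$, with $r\ge1$. If $\Pr(|\widehat Z_N/Z-1|\le\frac14)\ge\frac34$, then $N(1+T)\ge\mathrm e^{(1/8-o(1))m^2}$ as $m\to\infty$.

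## 4 Analysis of the Annealed Importance Sampling

We now seek a criterion that involves only equilibrium quantities and applies to general dynamics.

A *schedule* is a finite measure $\Lambda$ on $[0,1]$, and its total mass $T$ is its *cost*. Start from a sample of $\pi_0$. At each point $\theta$ of a Poisson process of intensity $\Lambda$, in increasing order, apply $K_\theta$. The *linear* schedule is $\Lambda=T\,\mathrm d\theta$.

Let $X_\theta$ be the state after the updates in $[0,\theta]$. The AIS estimator and the sampling error are
$$\widehat Z_\theta=Z_0\exp\int_0^\theta U(X_s)\,\mathrm ds,\qquad \mathrm{err}(\Lambda)=\sup_\theta\mathrm{TV}(\operatorname{Law}X_\theta,\pi_\theta).$$
Write $L_\theta=\widehat Z_\theta/Z_\theta=\exp\int_0^\theta h_s(X_s)\,\mathrm ds$. The AIS equality (Neal, 2001), which also holds conditionally on the update times, is
$$\mathbb E[L_\theta\,\phi(X_\theta)]=\pi_\theta(\phi).\tag{4}$$

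Define the **teleported mass** at budget $t$ by
$$\tau(t)=\int_0^1\tau_\theta(t)\,\mathrm d\theta,\qquad\tau_\theta(t)=\sup_S\big\{\dot\pi_\theta(S)-t\,\Phi_\theta(S)\big\}.$$
It measures how much faster the curve moves mass into a set than $t$ steps of the chain could. A bottleneck contributes nothing if the mass on each side stays constant.

> **Theorem 2 (Cheeger inequality for annealing).** Suppose Assump. 2 holds.
>
> **(i)** For any invariant kernels, the linear schedule of cost $T$ satisfies, for all $t>0$, $\theta\in[0,1]$ and $\varepsilon\in(0,1]$,
> $$\mathrm{err}\le\tau(t)+\frac t{\sqrt{2T}},\qquad \Pr\Big(\Big|\log\frac{\widehat Z_\theta}{Z_\theta}\Big|\ge\varepsilon\Big)\le\frac{14\,\tau(t)}\varepsilon+\frac{15\,t^2}{T\varepsilon^2}.$$
>
> **(ii)** Suppose also Assump. 3. If some schedule of cost $T$ has $\mathrm{err}\le\eta$, where $0<\eta\le1/B$, then
> $$\tau\big(\mathrm e\kappa T\sqrt{B/\eta}\,\big)\le4\sqrt{B\eta}.$$
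> For the linear schedule, $\tau(\mathrm e\kappa T)\le4\sqrt{B\eta}$.

For the linear schedule, the two halves combine to
$$\frac1B\min\Big\{1,\frac{\tau(\mathrm e\kappa T)}4\Big\}^2\ \le\ \mathrm{err}\ \le\ \inf_{t>0}\Big\{\tau(t)+\frac t{\sqrt{2T}}\Big\}.$$
As in the classical Cheeger inequality, the time scales on the two sides differ by a square.

The proof is in App. B and has three steps.

**(I)** A co-area argument extends the condition on sets to bounded functions.

**(II)** The AIS weight may have infinite variance, so we study the characteristic function of its logarithm. This is bounded and satisfies an energy identity that needs no reversibility.

**(III)** For the converse, restart the chain in equilibrium at the beginning of a short window of temperatures. Its law stays below $\mathrm e\,\pi_\theta$, so it enters any set at no more than a constant times the equilibrium rate.

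**The energy criterion.** Let $(Y_i)$ be the stationary chain with kernel $K_\theta$, and put
$$e_\theta(J)=\mathbb E\Big|\frac1J\sum_{i=0}^{J-1}U(Y_i)-\pi_\theta(U)\Big|,\qquad e(J)=\int_0^1e_\theta(J)\,\mathrm d\theta.$$
Although $\tau$ involves all sets, this one observable determines it up to polynomial changes of scale.

**Proposition 2.** Under Assump. 2, for any invariant kernels, $t>0$ and integer $J\ge1$,
$$\tau(t)\le e(J)+\frac{JB}{2t},\qquad e(J)\le2\tau(t)+\frac{3(t+\sqrt B)}{J^{1/6}}.$$

An *instance* is a curve with kernels satisfying Assumps. 2 and 3, together with a size $n\ge\max(B,\kappa)$. For a class of instances, "polynomial" means bounded by a fixed polynomial in $n$ and $1/\varepsilon$, over all instances and all $\varepsilon\in(0,1)$.

> **Theorem 3.** For any class of instances, the following are equivalent.
>
> **(a)** *Estimation.* One AIS trajectory with a linear schedule of polynomial cost satisfies $\Pr(|\log(\widehat Z_\theta/Z_\theta)|\ge\varepsilon)\le\varepsilon$ for every $\theta$.
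>
> **(b)** *Sampling.* Some schedule of polynomial cost has $\mathrm{err}\le\varepsilon$.
>
> **(c)** *Self-averaging energy.* $e(J)\le\varepsilon$ for some polynomial $J$.
>
> **(d)** *No teleportation.* $\tau(t)\le\varepsilon$ for some polynomial $t$.

In particular, tuning the schedule gives at most a polynomial gain. Replacing a kernel by its additive reversibilization also changes the cost at most polynomially, since the flows are the same.

**Remark 1.** Accuracy at all temperatures cannot be weakened to accuracy at $\theta=1$ in (b). If $K_\theta$ is the identity for $\theta<1/2$ and a perfect sampler afterwards, the final sample is accurate regardless of earlier teleportation.

The proof of Thm. 2(i) also gives the extension of the action bound to underdamped dynamics conjectured by Guo, Tao and Chen (2026).

**Corollary 2.** Under Assumps. 1 and 2, let each $V_\theta$ be $\beta$-smooth. Let $K_\theta$ draw a standard Gaussian velocity and run exact underdamped Langevin dynamics, with friction $\sqrt\beta$, for time $1/\sqrt\beta$. Then the linear schedule with $T=O((\beta\mathcal A+B)/\varepsilon^2)$ gives $\Pr(|\widehat Z_1/Z-1|\le\varepsilon)\ge3/4$.

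## 5 Annealing versus Tempering

Sequential Monte Carlo (SMC) and tempering can correct the weights of modes without crossing between them. They therefore appear to escape Thm. 2. We show that this advantage disappears when the system contains many independent parts.

The *$k$-th power* of an instance has curve $\pi_\theta^{\otimes k}$, and its kernel applies $K_\theta$ to a uniformly chosen coordinate. For Glauber dynamics on a graph, this is Glauber dynamics on $k$ disjoint copies of the graph.

**Definition 1.** Fix a ladder $0=\theta_0<\dots<\theta_M=1$. A *passage* is a random finite sequence of (level, state) pairs, defined on an event $G$ of probability at least $1/2$, that starts at level $0$ and ends at level $M$. Each step is either a *swap*, which changes the level by $\pm1$ and keeps the state, or a *move*, which keeps the level and changes the state.

The passage is *$\Gamma$-warm* if $M\le\Gamma$ and, for each level $\ell$ and all measurable $A,E$,
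$$\Pr(G,\text{ it visits }A\text{ at level }\ell)\le\Gamma\,\pi_{\theta_\ell}(A),$$
$$\Pr(G,\text{ it makes a move in }E\text{ at level }\ell)\le\Gamma\,(\pi_{\theta_\ell}\otimes K_{\theta_\ell})(E).$$

Each standard method produces a warm passage when it succeeds. In each case, take a union bound over steps.

- **Parallel tempering.** In equilibrium, level $\ell$ always holds a sample of $\pi_{\theta_\ell}$. Suppose some replica travels from level $0$ to level $M$ within $J$ steps with probability $1/2$. Its path is $(J+1)$-warm.
- **Simulated tempering.** Let the stationary level probabilities satisfy $p_\ell\le\Gamma_0p_0$. Started from $\pi_0$ at level $0$, the law at level $\ell$ stays below $\Gamma_0\pi_{\theta_\ell}$. Reaching level $M$ within $J$ steps with probability $1/2$ gives a $(J+1)\Gamma_0$-warm passage.
- **SMC.** Use $N$ particles, multinomial resampling at each level, and $J$ updates per particle in total. After resampling, the particle measure multiplied by $\widehat Z_{\theta_\ell}/Z_{\theta_\ell}$ has mean $\pi_{\theta_\ell}$ (Del Moral, Doucet and Jasra, 2006). Suppose that with probability $1/2$ all these ratios are at least $1/\Gamma_0$. The ancestral line of a final particle is then $\Gamma_0N(J+M+1)$-warm.

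> **Theorem 4.** Suppose the $k$-th power of an instance has a $\Gamma$-warm passage. If $\eta:=\sqrt{\log(16\Gamma)/2k}\le1/B$, then the original instance satisfies
> $$\tau\big(3\kappa\Gamma^2\sqrt{B/\eta}\,\big)\le4\sqrt{B\eta}.$$
> Moreover, (a)–(d) are equivalent to each of the following, required for all instances and all $k$, with $\Gamma$ polynomial in $n$ and $k$.
>
> **(e)** On the $k$-th power, there is a schedule of cost at most $\Gamma$ for which the mean of at most $\Gamma$ AIS trajectories is at least $Z_\theta^k/\Gamma$ with probability at least $1/2$, for every $\theta$.
>
> **(f)** The $k$-th power has a $\Gamma$-warm passage.

The proof is in App. C. As an application, consider Glauber dynamics for a spin system with bounded interactions, on any graph class closed under disjoint unions. If parallel tempering has polynomial round-trip times on the class, then plain annealing is a fully polynomial sampler. One AIS trajectory is then a fully polynomial approximation scheme for the partition function.

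**Remark 2.** Powers are needed. On $\{0,1\}$, with $\pi$ uniform, $U(x)=x$ and $K_\theta$ the identity, swaps are accepted with constant probability, while $\tau$ is a positive constant.

## 6 Conclusion, Limitations, and Future Directions

The error of JE is given exactly by a relaxed action. Along geometric curves, annealing is efficient exactly when no mass is teleported, and the energy alone decides this.

There are several limitations. We count exact kernel applications or diffusion time, so gradient complexity needs a separate discretization analysis. The converse in Thm. 2 loses a factor $B$ in accuracy, and we have not optimized the polynomial relations. Thm. 4 covers algorithms that produce warm passages, and does not cover methods that use extra information such as reaction coordinates. It remains open to characterize AIS with polynomially many trajectories, at small relative error, on a single instance.

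## A Proofs for Sec. 3

We use three standard facts.

**(F1)** A narrowly continuous curve with finite second moments has finite action if and only if it solves $\partial_t\rho+\nabla\cdot(\rho v)=0$ for some $v\in L^2(\rho_t\mathrm dt)$. The action is the least value of $\|v\|^2$ (Ambrosio, Gigli and Savaré, 2008, Thm. 8.3.1).

**(F2)** Suppose a narrowly continuous curve of probability measures solves $\partial_t\rho=\Delta\rho-\nabla\cdot(\rho u)$ with $u\in L^1(\rho_t\mathrm dt)$. Then it is the curve of marginals of a weak solution of $\mathrm dX=u\,\mathrm dt+\sqrt2\,\mathrm dB$ (Trevisan, 2016, Thm. 2.5).

**(F3)** Let $Q$ be the law of such a solution, and let $P$ be the law of the diffusion with a Lipschitz drift $s$. Then
$$\mathrm{KL}(Q\|P)\le\mathrm{KL}(Q_0\|P_0)+\tfrac14\mathbb E_Q\!\int\|u-s\|^2\mathrm dt.$$
This is Girsanov's theorem, applied until the integral reaches a given level, followed by lower semicontinuity of KL.

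### A.1 Proof of Thm. 1

Put $\Sigma=\log(\mathrm d\mathbb P^\to/\mathrm d\mathbb P^\gets)=W+\log(Z/Z_0)$ and $s_t=\nabla\log\pi_{t/T}$. By (2),
$$b:=\mathbb E\sqrt{\widehat Z/Z}=\mathbb E_{\mathbb P^\to}\mathrm e^{-\Sigma/2}=\mathbb E_{\mathbb P^\gets}\mathrm e^{\Sigma/2}.$$
For a curve $\rho$, let $\tilde\rho_t=\rho_{t/T}$, let $v$ be its minimal velocity field, and let $g_t=\nabla\log\tilde\rho_t-s_t$. With norms in $L^2(\tilde\rho_t\mathrm dt)$, the objective in (3) divided by $2T$ is
$$\mathcal J(\rho)=\mathrm{KL}(\rho_0\|\pi_0)+\mathrm{KL}(\rho_1\|\pi_1)+\tfrac12\|v\|^2+\tfrac12\|g\|^2.$$
We show that $\min\mathcal J=-2\log b$.

**Step 1: every curve has $\mathcal J(\rho)\ge-2\log b$.** Suppose $\mathcal J(\rho)<\infty$. Since $(s+g)\tilde\rho=\nabla\tilde\rho$, the curve solves the equation in (F2) with drift $s+g+v$. Its time reversal solves it with drift $s+g-v$. By (F2) and (F3), there are path measures $Q,Q'$, both with marginals $\tilde\rho_t$, such that
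$$\mathrm{KL}(Q\|\mathbb P^\to)\le\mathrm{KL}(\rho_0\|\pi_0)+\tfrac14\|g+v\|^2,\qquad \mathrm{KL}(Q'\|\mathbb P^\gets)\le\mathrm{KL}(\rho_1\|\pi_1)+\tfrac14\|g-v\|^2.$$
The mean of $W$ depends only on the marginals and is finite by Assump. 1. Hence $\mathbb E_Q\Sigma=\mathbb E_{Q'}\Sigma$. The Gibbs variational inequality gives
$$-\log b\le\mathrm{KL}(Q\|\mathbb P^\to)+\tfrac12\mathbb E_Q\Sigma,\qquad-\log b\le\mathrm{KL}(Q'\|\mathbb P^\gets)-\tfrac12\mathbb E_{Q'}\Sigma.$$
Add these and use the parallelogram law.

**Step 2: equality is attained.** Let $Q=\mathrm e^{-\Sigma/2}\mathbb P^\to/b$, with marginals $\tilde\rho_t$. Then
$$\mathrm{KL}(Q\|\mathbb P^\to)+\mathrm{KL}(Q\|\mathbb P^\gets)=-2\log b.$$
The marginals have bounded second moments, because $Q\le(\mathbb P^\to+\mathbb P^\gets)/2b$.

For a smooth compactly supported field $a_t(x)$, let $I(a)=\int a\circ\mathrm dX$ be the Stratonovich integral. It is a limit in probability of symmetric Riemann sums. It is therefore the same random variable under the equivalent measures $\mathbb P^\to$ and $\mathbb P^\gets$, and it changes sign under time reversal. Define
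$$M^\pm(a)=\pm I(a)-\int_0^T(\nabla\cdot a+a\cdot s+\|a\|^2)(t,X_t)\,\mathrm dt.$$
By Girsanov's theorem, $\mathrm e^{M^+(a)}\mathbb P^\to$ is a probability measure with initial law $\pi_0$. Likewise, $\mathrm e^{M^-(a')}\mathbb P^\gets$ is a probability measure with final law $\pi_1$. Data processing gives
$$\mathrm{KL}(Q\|\mathbb P^\to)\ge\mathrm{KL}(\rho_0\|\pi_0)+\mathbb E_QM^+(a),\qquad\mathrm{KL}(Q\|\mathbb P^\gets)\ge\mathrm{KL}(\rho_1\|\pi_1)+\mathbb E_QM^-(a').$$

Take $a=(w+\nabla\varphi)/2$ and $a'=(w-\nabla\varphi)/2$, with $w,\varphi$ smooth and compactly supported in $(0,T)\times\mathbb R^d$. Since $I(\nabla\varphi)=-\int\partial_t\varphi\,\mathrm dt$,
$$\mathbb E_Q[M^+(a)+M^-(a')]=\iint\Big(-\partial_t\varphi-\tfrac12\|\nabla\varphi\|^2\Big)\mathrm d\tilde\rho_t\mathrm dt+\iint\Big(-\nabla\cdot w-w\cdot s-\tfrac12\|w\|^2\Big)\mathrm d\tilde\rho_t\mathrm dt.$$
The suprema over $\varphi$ and $w$ are therefore finite. By the Riesz representation theorem, they equal $\frac12\|v\|^2$ and $\frac12\|g\|^2$ for fields satisfying, in distributions,
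$$\partial_t\tilde\rho+\nabla\cdot(\tilde\rho v)=0,\qquad\nabla\tilde\rho=(s+g)\tilde\rho.$$
The second equation shows that $\tilde\rho_t\in W^{1,1}$ for a.e. $t$, with $g_t=\nabla\log\tilde\rho_t-s_t$. By (F1), $\mathcal J(\rho)\le-2\log b$.

**Step 3: the limit.** By (3), $\mathcal A_T$ is nondecreasing in $T$ and at most $\mathcal A$. Suppose its limit is finite, and let $\rho^T$ be minimizers. They are uniformly $\frac12$-Hölder in $\mathrm W_2$, and $\rho_0^T\to\pi_0$ in TV. Along a subsequence, they therefore converge narrowly at every $\theta$ to a narrowly continuous curve $\rho$.

Fisher divergence is narrowly lower semicontinuous, by the dual expression in Step 2. Fatou's lemma gives $\int\mathrm{FI}(\rho_\theta\|\pi_\theta)\,\mathrm d\theta=0$, so $\rho=\pi$. The action is also narrowly lower semicontinuous, being the supremum over partitions of $\sum_i\mathrm W_2^2(\rho_{\theta_i},\rho_{\theta_{i+1}})/(\theta_{i+1}-\theta_i)$. Hence $\mathcal A\le\lim\mathcal A_T$. ∎

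### A.2 Proof of Cor. 1

Let $L=\widehat Z/Z$, so that $b=\mathbb E\sqrt L=\mathrm e^{-R_T/2}$ and $\mathbb E(\sqrt L-1)^2\le R_T$.

For item 1, $|L-1|>\varepsilon$ implies $|\sqrt L-1|>(\sqrt2-1)\varepsilon$, and Markov's inequality applies. Conversely, $b\ge(1-\delta)\sqrt{1-\varepsilon}$.

For item 2, use
$$\frac1N\sum_i\sqrt{L_i}\le\sqrt{\widehat Z_N/Z}\le\frac1{\sqrt N}\sum_i\sqrt{L_i}.$$
By Chebyshev's inequality, the left side is below $b/2$ with probability at most $4/(Nb^2)\le1/8$. Also $\Pr(\widehat Z_N>8Z)\le1/8$. For the converse, taking expectations in the right inequality gives $1/(2\sqrt\Gamma)\le\sqrt N\,b$.

Item 3 follows termwise from (3). ∎

### A.3 Proof of Prop. 1

Fix $a\in(0,1)$ and $c\in(0,\frac12)$, and let $m$ be large. For $|x|\le cm$,
$$x\,(\log\pi_\theta)'(x)\le-x^2+cm^2\mathrm e^{-(1/2-c)m^2}\le1-x^2.$$
On this interval, the generator applied to $g=\mathrm e^{ax^2/2}$ is at most $(2a-a(1-a)x^2)g\le C_a$. Also $\pi_0(g)\le2$, since $\pi_0$ is a mixture of two Gaussians whose means and variances tend to $0$. By optional stopping, a trajectory leaves $(-cm,cm)$ with probability at most $p=(2+C_aT)\mathrm e^{-ac^2m^2/2}$.

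By (2), $\mathbb E[L;\,|X_T|<cm]=\pi(|x|<cm)=\frac12+o(1)$. Markov's inequality gives
$$\tfrac34\le\Pr(\widehat Z_N\ge\tfrac34Z)\le Np+\tfrac23+o(1).$$
Thus $Np\ge\frac1{12}-o(1)$. Finally let $a\to1$ and $c\to\frac12$. ∎

## B Proofs for Sec. 4

Let $\mathcal Q_\theta=\pi_\theta\otimes K_\theta$. Both of its marginals are $\pi_\theta$. So for bounded complex $\phi$, without assuming reversibility,
$$\mathcal E_\theta(\phi):=\tfrac12\iint|\phi(x)-\phi(y)|^2\,\mathrm d\mathcal Q_\theta=\operatorname{Re}\pi_\theta\big(\bar\phi\,(I-K_\theta)\phi\big).$$
In particular, $\mathcal E_\theta(1_S)=\Phi_\theta(S)$. The supremum defining $\tau_\theta$ can be taken over a countable generating algebra, so it is measurable in $\theta$.

### B.1 Proof of Lem. 1

By (1), $\pi_{\theta'}\le\mathrm e\,\pi_\theta$. It therefore suffices to express $\Phi(S)$, within a factor $2$, by a functional that is monotone and $1$-homogeneous in the invariant measure $\pi$.

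For Metropolis–Hastings with proposal $q$,
$$\Phi(S)=\int_{S\times S^c}\min\{\pi(\mathrm dx)q(x,\mathrm dy),\,\pi(\mathrm dy)q(y,\mathrm dx)\}.$$
A Gibbs update draws $Y\sim q(X,\cdot)$ and resamples $X$ given $Y$. Hence
$$\Phi(S)=\mathbb E\operatorname{Var}(1_S(X)\mid Y)=\inf_g\iint(1_S(x)-g(y))^2q(x,\mathrm dy)\pi(\mathrm dx).$$
For Langevin diffusion run for time $s$, use the spectral theorem and $\frac u{1+u}\le1-\mathrm e^{-u}\le\frac{2u}{1+u}$. They show that $\Phi(S)$ lies between one and two times
$$\inf_{g\in C_c^\infty}\pi\big((1_S-g)^2+s\|\nabla g\|^2\big).\qquad∎$$

### B.2 Proof of Thm. 2(i)

**Lemma 2.** Suppose that $r_\theta,a_\theta\ge0$ and that, for a.e. $\theta$ and all bounded real $\phi$,
$$|\dot\pi_\theta(\phi)|\le r_\theta\operatorname{osc}\phi+a_\theta\sqrt{\mathcal E_\theta(\phi)}.\tag{5}$$
Put $r=\int_0^1r_\theta\,\mathrm d\theta$ and $\alpha=\frac1T\int_0^1a_\theta^2\,\mathrm d\theta$. Then the linear schedule satisfies
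$$\mathrm{err}\le r+\sqrt\alpha,\qquad\Pr(|\log L_\theta|\ge\varepsilon)\le\frac{14r}\varepsilon+\frac{30\alpha}{\varepsilon^2}\quad(0<\varepsilon\le1).$$

*Proof.* Fix $\theta_*$, a real $\xi$ and a bounded function $f$. For $\theta\le\theta_*$, let
$$\phi_\theta(x)=\mathbb E\Big[f(X_{\theta_*})\exp\Big(\mathrm i\xi\int_\theta^{\theta_*}h_s(X_s)\,\mathrm ds\Big)\,\Big|\,X_\theta=x\Big].$$
Conditioning on the first update shows that $\phi_\theta(x)$ is absolutely continuous in $\theta$, with
$$\partial_\theta\phi_\theta=T(I-K_\theta)\phi_\theta-\mathrm i\xi h_\theta\phi_\theta.$$
Since $\phi$ is bounded and $\pi_\theta(|h_\theta|)\le2B$, Fubini's theorem gives
$$\frac{\mathrm d}{\mathrm d\theta}\pi_\theta(\phi_\theta)=(1-\mathrm i\xi)\,\dot\pi_\theta(\phi_\theta),\qquad\frac{\mathrm d}{\mathrm d\theta}\pi_\theta(|\phi_\theta|^2)=\dot\pi_\theta(|\phi_\theta|^2)+2T\mathcal E_\theta(\phi_\theta).\tag{6}$$
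Put $D=T\int_0^{\theta_*}\mathcal E_\theta(\phi_\theta)\,\mathrm d\theta$ and $y=\sqrt{\alpha D}$. By Cauchy–Schwarz, $\int_0^{\theta_*} a_\theta\sqrt{\mathcal E_\theta(\phi_\theta)}\,\mathrm d\theta\le y$.

*Sampling.* We may assume $r,\alpha\le1$. Take $\xi=0$ and $f=1_S-\frac12$. Then $|\phi|\le\frac12$, so $\operatorname{osc}\phi^2\le\frac14$ and $\mathcal E(\phi^2)\le\mathcal E(\phi)$. The second identity in (6) gives
$$2D\le\tfrac14+\tfrac r4+y\le\tfrac12+y.$$
Thus $2y^2\le\alpha(\frac12+y)$, which implies $y\le\sqrt\alpha$. The first identity now gives $|\pi_{\theta_*}(S)-\Pr(X_{\theta_*}\in S)|\le r+\sqrt\alpha$.

*Estimation.* Take $f=1$. Then $|\phi|\le1$, and $\chi:=\pi_0(\phi_0)=\mathbb E\,\mathrm e^{\mathrm i\xi\log L_{\theta_*}}$. Let $c=|1-\mathrm i\xi|\ge1$. Applying (5) to $\operatorname{Re}((1-\mathrm i\xi)\phi_\theta)$ in the first identity gives
$$1-\operatorname{Re}\chi\le c\,(2r+y).\tag{7}$$
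We have $1-\pi_0(|\phi_0|^2)\le2(1-\operatorname{Re}\chi)$ and $\mathcal E(|\phi|^2)\le4\mathcal E(\phi)$. The second identity therefore gives
$$2D\le2c(2r+y)+r+2y\le c\,(5r+4y).$$
Hence $y^2\le c\alpha(\frac52r+2y)$, so
$$y\le2c\alpha+\sqrt{5c\alpha r/2}\le3c\alpha+r.$$
By (7), $1-\operatorname{Re}\chi\le3cr+3c^2\alpha$.

Average over $\xi\in[0,2/\varepsilon]$, where $c\le\sqrt5/\varepsilon$. Since $1-\frac{\sin u}u\ge\frac12$ for $|u|\ge2$, the average of $1-\operatorname{Re}\chi$ is at least $\frac12\Pr(|\log L_{\theta_*}|\ge\varepsilon)$. The bound follows. ∎

To prove Thm. 2(i), let $0\le\phi\le1$ and integrate over its level sets:
$$\dot\pi_\theta(\phi)=\int_0^1\dot\pi_\theta(\phi>u)\,\mathrm du\le\tau_\theta(t)+t\iint(\phi(x)-\phi(y))_+\,\mathrm d\mathcal Q_\theta\le\tau_\theta(t)+t\sqrt{\mathcal E_\theta(\phi)/2}.$$
The last step uses that $\phi(x)-\phi(y)$ has mean zero under $\mathcal Q_\theta$. The same bound applies to $1-\phi$. So (5) holds with $r_\theta=\tau_\theta(t)$ and $a_\theta=t/\sqrt2$, and Lem. 2 applies. ∎

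### B.3 Proof of Thm. 2(ii)

**Lemma 3.** Let $0<\eta\le1/B$ and $\delta=\sqrt{\eta/B}\le1/B$. Suppose that for all $S$ and all $\theta\in[\delta,1]$,
$$\pi_\theta(S)-\pi_{\theta-\delta}(S)\le2\eta+t\delta\,\Phi_\theta(S).\tag{8}$$
Then $\tau(t)\le4\sqrt{B\eta}$.

*Proof.* For $s<1$, we have $\partial_s^2\pi_s(S)=\pi_s((h_s^2-\sigma_s^2)1_S)\le\sigma_s^2$. Taylor's formula gives
$$\dot\pi_\theta(S)\le\frac{\pi_\theta(S)-\pi_{\theta-\delta}(S)}\delta+\int_{\theta-\delta}^\theta\sigma_s^2\,\mathrm ds.$$
So $\tau_\theta(t)\le2\eta/\delta+\int_{\theta-\delta}^\theta\sigma_s^2\,\mathrm ds$ for $\theta\ge\delta$. For $\theta<\delta$, use $\tau_\theta(t)\le\pi_\theta(U)\le B$. Integrating and using (1),
$$\tau(t)\le2\eta/\delta+2\delta B=4\sqrt{B\eta}.\qquad∎$$

Now suppose $\mathrm{err}(\Lambda)\le\eta$. Start a chain from $\pi_{\theta-\delta}$ and apply the updates in $(\theta-\delta,\theta]$. By contraction of TV and the triangle inequality, its final law is within $2\eta$ of $\pi_\theta$.

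Condition on the update times. By (1), invariance and induction, the law just before an update at $s$ is at most $\mathrm e^{B(s-\theta+\delta)}\pi_s\le\mathrm e\,\pi_s$. That update therefore enters $S$ from $S^c$ with probability at most $\mathrm e\,\Phi_s(S)\le\mathrm e\kappa\,\Phi_\theta(S)$. Summing over updates,
$$\pi_\theta(S)-\pi_{\theta-\delta}(S)\le2\eta+\mathrm e\kappa\,\Lambda\big((\theta-\delta,\theta]\big)\,\Phi_\theta(S).$$
This gives (8) with $t=\mathrm e\kappa T/\delta$ in general, and with $t=\mathrm e\kappa T$ for the linear schedule. ∎

### B.4 Proof of Prop. 2

Fix $\theta<1$ and drop it from $h,K,\Phi,\mathcal E,\pi,\sigma$. By stationarity,
$$\dot\pi(S)=\mathbb E\Big[1_S(Y_0)\frac1J\sum_{i<J}h(Y_i)\Big]+\frac1J\sum_{i<J}\mathbb E\big[h(Y_i)(1_S(Y_i)-1_S(Y_0))\big].$$
We have $\Pr(1_S(Y_i)\ne1_S(Y_0))\le2J\Phi(S)$. So Cauchy–Schwarz gives $\dot\pi(S)\le e_\theta(J)+\sigma\sqrt{2J\Phi(S)}$. Thus $\tau_\theta(t)\le e_\theta(J)+J\sigma^2/2t$, and integration proves the first bound.

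For the second, let $A_j=\frac1j\sum_{i<j}K^i$, and let $*$ denote the adjoint in $L^2(\pi)$. For $0\le\phi\le1$,
$$\mathcal E(A_j\phi)=\tfrac1j\,\pi\big(A_j\phi\cdot(\phi-K^j\phi)\big)\le\tfrac1j.$$
The level-set bound of App. B.2 gives
$$\|A_j^*h\|_{L^1(\pi)}=2\sup_{0\le\phi\le1}\dot\pi(A_j\phi)\le2\tau_\theta(t)+t\sqrt{2/j}.$$

We now use Gordin's martingale decomposition. Write $h=A_j^*h+(I-K^*)g$, where $g=\frac1j\sum_{i<j}\sum_{l<i}(K^*)^lh$ and $\|g\|_2\le j\sigma/2$. The quantity $e_\theta(J)$ is unchanged if we use the reversed stationary chain $(Y_i')$, which has kernel $K^*$. Along that chain,
$$\sum_{i<J}(I-K^*)g(Y_i')=g(Y'_0)-g(Y'_J)+\sum_{i<J}\big(g(Y'_{i+1})-K^*g(Y'_i)\big).$$
The last sum is a martingale, so the whole expression has $L^2$ norm at most $3\sqrt J\,\|g\|_2$. Hence
$$e_\theta(J)\le2\tau_\theta(t)+t\sqrt{2/j}+\frac{3j\sigma}{2\sqrt J}.$$
Take $j=\lceil J^{1/3}\rceil\le2J^{1/3}$ and integrate, using $\int_0^1\sigma_\theta\,\mathrm d\theta\le\sqrt B$. ∎

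### B.5 Proof of Thm. 3

**(d)⇒(a).** Choose $t$ with $\tau(t)\le\varepsilon^2/28$, and take $T=30t^2/\varepsilon^3$ in Thm. 2(i).

**(a)⇒(b).** By (4),
$$\mathrm{TV}(\operatorname{Law}X_\theta,\pi_\theta)\le\mathbb E(1-L_\theta)_+.\tag{9}$$
Under (a) with accuracy $\varepsilon/2$, the right side is at most $\varepsilon$.

**(b)⇒(d).** Apply Thm. 2(ii) with $\eta=\varepsilon^2/16B$.

**(c)⇔(d).** This follows from Prop. 2. ∎

### B.6 Proof of Cor. 2

We use a coupling by change of measure, as in Guillin and Wang (2012). Rescale so that $\beta=1$, and let $a(s)=1-3s^2+2s^3$. If $(X_s,p_s)$ is the underdamped process started at position $x$, then $(X_s+a(s)z,\ p_s+a'(s)z)$ starts at $x+z$ with the same velocity and ends at the same position.

The shifted process solves the same equation with an extra drift in the velocity, of norm at most $(|a|+|a'|+|a''|)\|z\|\le8.5\|z\|$. By Girsanov's theorem,
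$$\chi^2\big(K_\theta(x,\cdot)\,\|\,K_\theta(x+z,\cdot)\big)\le\mathrm e^{37\|z\|^2}-1.$$
Undo the scaling and let $z\to0$. For bounded $\phi$, the function $K_\theta\phi$ is Lipschitz, with $\|\nabla K_\theta\phi(x)\|^2\le37\beta\operatorname{Var}_{K_\theta(x,\cdot)}\phi$. Hence
$$\|\nabla K_\theta\phi\|_{L^2(\pi_\theta)}^2\le74\beta\,\mathcal E_\theta(\phi),\qquad\|\phi-K_\theta\phi\|_{L^2(\pi_\theta)}^2\le2\,\mathcal E_\theta(\phi).$$
By (F1), for a.e. $\theta$,
$$|\dot\pi_\theta(\phi)|\le|\dot\pi|_\theta\,\|\nabla K_\theta\phi\|_{L^2(\pi_\theta)}+\sigma_\theta\|\phi-K_\theta\phi\|_{L^2(\pi_\theta)}.$$
So (5) holds with $r=0$ and $\alpha=O((\beta\mathcal A+B)/T)$. Apply Lem. 2 with accuracy $\varepsilon/2$. ∎

## C Proof of Thm. 4

**Step 1: warmness between levels.** Let the temperature of the passage vary continuously during each swap. We claim that for every $\theta\in[0,1]$,
$$\Pr(G,\text{ the passage holds a state in }A\text{ at temperature }\theta)\le\Gamma\,\pi_\theta^{\otimes k}(A).\tag{10}$$
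At ladder points, this is the definition. If $\theta_\ell<\theta<\theta_{\ell+1}$, a state held at $\theta$ is visited at both neighbouring levels. Split $A$ according to which of the two densities is smaller, and use warmness at that level. The probability is then at most $\Gamma\int_A\min(\pi_{\theta_\ell}^{\otimes k},\pi_{\theta_{\ell+1}}^{\otimes k})$. Since $\theta\mapsto\log\pi_\theta^{\otimes k}(x)$ is concave, this minimum is at most $\pi_\theta^{\otimes k}$.

**Step 2: the passage must cross the bottleneck.** Let $\delta=\sqrt{\eta/B}$ and $\theta'=\theta-\delta\ge0$. Suppose $\pi_\theta(S)-\pi_{\theta'}(S)>2\eta$, and put $F(x)=\frac1k\sum_{i\le k}1_S(x_i)$. By Hoeffding's inequality,
$$\pi_{\theta'}^{\otimes k}\big(F>\pi_{\theta'}(S)+\eta\big)\le\frac1{16\Gamma},\qquad\pi_\theta^{\otimes k}\big(F<\pi_\theta(S)-\eta\big)\le\frac1{16\Gamma}.$$
Consider the first time the passage reaches $\theta$, and the last earlier time at which it is at $\theta'$. By (10), with probability at least $\frac12-\frac18$, the event $G$ holds and $F$ is strictly larger at the later time.

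Swaps do not change $F$. So on this event, some move at a ladder temperature $\theta_\ell\in(\theta',\theta)$ increases $F$. The set of such moves has stationary measure $\Phi_{\theta_\ell}(S)\le\kappa\,\Phi_\theta(S)$, and there are at most $\Gamma$ such levels. Therefore $\frac38\le\kappa\Gamma^2\Phi_\theta(S)$.

In all cases, then,
$$\pi_\theta(S)-\pi_{\theta-\delta}(S)\le2\eta+3\kappa\Gamma^2\,\Phi_\theta(S).$$
Lem. 3 gives the stated bound on $\tau$.

**Step 3: the equivalences.**

**(f)⇒(d).** Since $\Gamma$ is polynomial in $n$ and $k$, a polynomial $k$ makes $\eta\le\varepsilon^2/16B$. The bound from Step 2 then gives $\tau(t)\le\varepsilon$ at a polynomial $t$.

**(e)⇒(b).** By Poisson thinning, the coordinates of the $k$-th power under a schedule $\Lambda$ are independent runs with schedule $\Lambda/k$. The weight is the product of their weights. Let $b=\mathbb E\sqrt{L_\theta}$ for one such run. The converse argument in App. A.2 gives $b^k\ge1/(2\Gamma)$. By (9) and Cauchy–Schwarz,
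$$\mathrm{TV}(\operatorname{Law}X_\theta,\pi_\theta)\le\tfrac12\mathbb E|1-L_\theta|\le\sqrt{1-b^2}\le\sqrt{2\log(2\Gamma)/k}.$$
This is at most $\varepsilon$ for a polynomial $k$.

**(a)⇒(e).** Apply (a) with accuracy $\varepsilon/k$ to each coordinate. This shows that (a) holds on the $k$-th power, at cost polynomial in $n$, $k$ and $1/\varepsilon$. Take $\varepsilon=1/2$.

**(a)⇒(f).** Apply (a) on the $k$-th power with accuracy $1/(8(kB+1))$, and let $T$ be the cost. Take a union bound over the multiples of $1/(kB)$ in $[0,1]$. Since $\partial_\theta\log L_\theta\ge-kB$ on the power, we get $\inf_\theta L_\theta\ge\mathrm e^{-2}$ with probability at least $7/8$.

There are at most $8T$ updates with probability at least $7/8$. So there is a choice of at most $8T$ distinct update times for which $G=\{\inf_\theta L_\theta\ge\mathrm e^{-2}\}$ has conditional probability at least $1/2$. Use these times, together with $0$ and $1$, as the ladder. By (4), on $G$ each state of the trajectory has law at most $\mathrm e^2\pi_{\theta_\ell}^{\otimes k}$, and each move has law at most $\mathrm e^2$ times the stationary one. The trajectory is therefore an $O(T+1)$-warm passage. ∎
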